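# Minimax-Optimal Robust Actor-Critic with Function Approximation at Every Uncertainty Radius

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study robust reinforcement learning with function approximation when only the nominal model can be simulated. For double-sampling uncertainty sets, the robust natural actor-critic of Zhou et al. needs $\tilde O(1/\varepsilon^2)$ samples with linear approximation and $\tilde O(1/\varepsilon^4)$ with general approximation. Both guarantees require an uncertainty radius of order $1-\gamma$. We remove this restriction with a critic that tests the robust Bellman residual at several scales. For every radius and general function classes, the resulting actor-critic is $\varepsilon$-optimal, within approximation error, after
$$\tilde O\left(\frac{m|\mathcal A|M\log N}{(1-\gamma)^3\varepsilon^2}\right)$$
samples. Here $m$ is the number of next-state draws defining the set, $M$ is the mismatch coefficient of the optimal policy alone, and $N$ counts actor-critic pairs. Neither Bellman completeness nor mixing is assumed. For $m=2$, a lower bound matches this rate at every radius up to logarithmic factors. The optimal algorithm searches over the function classes. We also give a polynomial-time natural actor-critic under a coverage condition that is strictly weaker than the radius restriction.

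## 1 Introduction

A policy trained in a simulator can fail when the real dynamics are slightly different. Robust Markov decision processes (RMDPs) [1, 2] guard against this by scoring a policy on the worst model in an uncertainty set. The learner sees only the nominal model, and in a large state space it must also approximate values and policies.

Zhou et al. [3] introduced the double-sampling (DS) and integral probability metric (IPM) uncertainty sets for this setting. Their main theorem shows that a robust natural actor-critic (RNAC) with linear approximation has sample complexity $\tilde O(1/\varepsilon^2)$. Its critic needs the projected robust Bellman operator to contract. For DS with two draws, this is ensured by a radius $\delta<\frac{1-\gamma}{2\gamma}$. At $\gamma=0.99$ the theorem therefore stops near $\delta=0.005$, whereas the experiments in [3] use $\delta=1/6$.

Later work avoids contraction by asking more of the function class. Li et al. [4] obtain $\tilde O(1/\varepsilon^2)$ for mixtures of samplable kernels by fitting linear action values for every intermediate policy of nature. Mandal et al. [5] obtain $\tilde O(1/\varepsilon^6)$ for $\chi^2$ sets when the class is nearly closed under robust Bellman updates. We ask what is possible when only the robust values themselves can be approximated and only the optimal policy is covered.

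Our answer rests on three observations. An *upper* bound on the Bellman residual along the optimal policy is enough to compete with that policy. Such a bound is cheap to test, because a large residual needs few draws per state, and a small residual matters only if it occurs at many states. Finally, the DS estimator is no noisier than one transition of the worst-case model, so its variances telescope along worst-case trajectories.

**Summary of Contributions:** Write $H=1/(1-\gamma)$.

$(i).$ We propose a pessimistic robust actor-critic with sample complexity $\tilde O(m|\mathcal A|MH^3\log N/\varepsilon^2)$ for every DS set (Theorem 1). With linear approximation, $\log N=\tilde O(d)$. The explicit factors in the main theorem of [3] already amount to $|\mathcal A|\xi^2M^3H^5/\varepsilon^2$, where $\xi$ is a relative condition number that we do not need. For general classes, the rate improves from $\varepsilon^{-4}$ to $\varepsilon^{-2}$, and realizability of the values and of the optimal policy replaces Bellman completeness and compatible approximation.

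$(ii).$ We prove a matching lower bound (Theorem 2). To our knowledge, these are the first matching bounds for robust learning with general value-function approximation.

$(iii).$ For linear approximation we give two results that do not require the optimal policy to lie in the actor class. Theorem 3 attains $\tilde O(1/\varepsilon^2)$ under the hypotheses of [3] with the radius condition deleted. Theorem 4 attains it in polynomial time, with the radius condition relaxed to a coverage condition.

Theorems 1 and 3 bound samples, and we do not claim that they run in polynomial time. Appendix F gives further comparisons and the sources of the techniques we use.

## 2 Preliminaries

**Notations:** $\Delta_{\mathcal X}$ is the set of distributions on $\mathcal X$, $[m]=\{1,\dots,m\}$ and $x_+=\max(x,0)$. We write $V(\rho)=\mathbb E_{s\sim\rho}V(s)$ and $\langle\pi,Q\rangle(s)=\sum_a\pi(a|s)Q(s,a)$. Inequalities between functions or measures are pointwise. $O(\cdot)$ hides absolute constants, and $\tilde O(\cdot)$ also hides polylogarithmic factors in the displayed quantities and the inverse failure probability. We always display $\log N$.

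**Robust MDP:** The state space $\mathcal S$ and action space $\mathcal A$ are finite, and no upper bound depends on $|\mathcal S|$. Rewards $r(s,a)$ lie in $[0,1]$. The uncertainty set $\mathcal P=\bigotimes_{s,a}\mathcal P_{s,a}$ is compact and contains the nominal kernel $p^\circ$. Define
$$\sigma_{s,a}(V)=\min_{p\in\mathcal P_{s,a}}p^\top V,\qquad (\mathcal T^\pi V)(s)=\sum_a\pi(a|s)\big[r(s,a)+\gamma\sigma_{s,a}(V)\big].$$
Let $\kappa_V\in\mathcal P$ attain all these minima. Then for all $V,V'$,
$$\sigma_{s,a}(V')-\sigma_{s,a}(V)\le\mathbb E_{s'\sim\kappa_V(s,a)}[V'(s')-V(s')].\tag{1}$$

For a kernel $\kappa$, let $P^{\pi,\kappa}$ be the transition matrix of $\pi$ and $V^\pi_\kappa$ its value. The visitation distribution is $d^{\pi,\kappa}_\rho=(1-\gamma)\sum_{t\ge0}\gamma^t\rho(P^{\pi,\kappa})^t$.

We use the following standard facts [1, 2]. The robust value $V^\pi\in[0,H]^{\mathcal S}$ is the fixed point of $\mathcal T^\pi$. With $\kappa_\pi:=\kappa_{V^\pi}$, we have $V^\pi=V^\pi_{\kappa_\pi}\le V^\pi_\kappa$ for all $\kappa\in\mathcal P$. The robust Q-function is $Q^\pi=r+\gamma\sigma(V^\pi)$. There is an optimal policy $\pi^*$, and its values satisfy $V^*=\max_aQ^*=\langle\pi^*,Q^*\rangle$.

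The learner can draw $s\sim\rho$. At that state it can observe rewards and repeatedly draw $s'\sim p^\circ_{s,a}$ for any $a$. Each draw is one sample. Such resets are what DS already requires, although [3] makes only $m$ draws per visit along a trajectory.

The following is the mismatch assumption in the main theorem of [3].

**Assumption 1.** For a known $M\ge1$, $d^{\pi^*,\kappa}_\rho\le M\rho$ for all $\kappa\in\mathcal P$.

Other policies may leave the support of $\rho$ altogether.

## 3 Uncertainty Sets of Any Radius

Let $\mathcal W\subseteq\Delta_{[m]}$ be any compact set containing the uniform vector. In [3] it is a divergence ball of radius $\delta$. Draw $y=(s_1',\dots,s_m')$ i.i.d. from $p^\circ_{s,a}$, and then draw an index $I\sim\alpha(y)$. The DS set $\mathcal P_{s,a}$ consists of the laws of $s_I'$ over all maps $\alpha:\mathcal S^m\to\mathcal W$. Put
$$g(V;y)=\min_{\alpha\in\mathcal W}\sum_{i=1}^m\alpha_iV(s_i'),$$
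and let $\kappa_V$ be the kernel given by a minimizing map. For $m=2$,
$$g(V;y)=\tfrac12\big(V(s_1')+V(s_2')\big)-\delta|V(s_1')-V(s_2')|,\qquad\delta\in[0,\tfrac12].$$

**Proposition 1.** For every $V$, $(s,a)$ and $c\in\mathbb R$,
$$\mathbb E\,g(V;y)=\sigma_{s,a}(V),\qquad\mathbb E\big(c+\gamma g(V;y)\big)^2\le\mathbb E_{s'\sim\kappa_V(s,a)}\big(c+\gamma V(s')\big)^2.$$

The unbiasedness is from [3]. The second-moment bound is what makes our rate independent of the radius.

A large radius need not make $M$ large. Every $\kappa\in\mathcal P$ satisfies $\kappa\le mp^\circ$. So if $p^\circ_{s,a}\le K\rho$ for the actions that $\pi^*$ takes, then $M=mK$ works for every $\mathcal W$ and $\gamma$.

## 4 Pessimistic Robust Actor-Critic

Let $\Pi$ be a finite policy class. Each $\pi\in\Pi$ has a finite critic class $\mathcal G_\pi\subset[0,H]^{\mathcal S}$, and $N=\sum_\pi|\mathcal G_\pi|$. The approximation errors are
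$$\epsilon_V=\max_{\pi\in\Pi}\min_{V\in\mathcal G_\pi}\mathbb E_{d^{\pi,\kappa_\pi}_\rho}|V-V^\pi|,\qquad\epsilon_\Pi=\min_{\pi\in\Pi}\mathbb E_{s\sim\rho}\mathrm{TV}\big(\pi(\cdot|s),\pi^*(\cdot|s)\big).$$
Both vanish when $\pi^*\in\Pi$ and $V^\pi\in\mathcal G_\pi$ for each $\pi\in\Pi$.

One *observation* at $s$ consists of an independent $m$-tuple $y_a$ for each action. It gives the empirical residual
$$X_{\pi,V}(s,y)=\sum_a\pi(a|s)\big[r(s,a)+\gamma g(V;y_a)\big]-V(s)\in[-H,H].\tag{2}$$

> **Algorithm 1: Pessimistic Robust Actor-Critic (PRAC)**
>
> **Input:** $\varepsilon,\zeta,M$. Set $\varepsilon_0=\varepsilon/74$.
> 1. Run Algorithm 2 on the family (2) with $\nu=\rho$, $R=H$, $\tau=\varepsilon_0/H$, $b=\tau/M$ and $\omega=\varepsilon_0/H^2$. This gives penalties $\mathrm{pen}(\pi,V)$.
> 2. Draw $\lceil H^2\log(2N/\zeta)/(2\varepsilon_0^2)\rceil$ states from $\rho$, and let $\bar V$ be the average of $V$ on them.
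> 3. **Robust critic:** $\hat J(\pi)=\min_{V\in\mathcal G_\pi}\{\bar V+16MH\,\mathrm{pen}(\pi,V)\}$.
> 4. **Robust actor:** return $\hat\pi\in\arg\max_{\pi\in\Pi}\hat J(\pi)$.

The max-min form follows Bellman-consistent pessimism [6]. We state the results informally here. Formal statements and proofs are in Appendices C and D.

**Theorem 1 (Informal upper bound).** For every DS set, under Assumption 1, PRAC uses $\tilde O(m|\mathcal A|MH^3\log N/\varepsilon^2)$ samples and with high probability achieves
$$V^*(\rho)-V^{\hat\pi}(\rho)\le\varepsilon+O\big(MH^2(\epsilon_V+\epsilon_\Pi)\big).$$

The factor $MH^2$ on the approximation error is the same as in [3]. A version for IPM sets costs one more factor of $H$ (Appendix C.1).

Define $m_{\rm eff}=\sum_i\max_{\alpha\in\mathcal W}\alpha_i\in[1,m]$.

**Theorem 2 (Informal lower bound).** Fix a DS set with $m\le m_{\rm eff}H$. Even with a generative model and $\epsilon_V=\epsilon_\Pi=0$, the worst-case sample complexity is
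$$\Omega\left(\frac{m_{\rm eff}|\mathcal A|MH^3\log N}{\varepsilon^2\log(M|\mathcal A|)}\right).$$

Thus Theorem 1 is tight up to logarithms for $m=2$ at every radius, and for every $m$ at the largest radius.

The next two results concern linear approximation and have no $\epsilon_\Pi$ term.

**Theorem 3 (Informal removal of the radius condition).** Keep the hypotheses of the main theorem of [3] for DS sets, but drop the bound on the radius. Then $\tilde O(1/\varepsilon^2)$ samples still suffice to find a policy that is $\varepsilon$-optimal within the approximation error of $Q^*$.

**Theorem 4 (Informal polynomial-time RNAC).** Under Assumption 1 and Assumption 2 below, for every DS set, RNAC with a convex critic converges linearly to within the approximation error. It uses $\tilde O(1/\varepsilon^2)$ samples and polynomial time.

## 5 Robust Critic

We describe the residual test abstractly, since all three algorithms use it. A point $z$ is drawn from $\nu$, and given $z$ we can draw i.i.d. observations $y$. For each $h$ in a finite set $\mathcal H$, let $X_h(z,y)\in[-R,R]$. Write
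$$\Gamma_h(z)=\mathbb E[X_h\mid z],\qquad D_h=\Gamma_h-2\omega v_h,$$
where $v_h(z)$ is any upper bound on $\mathbb E[X_h^2\mid z]$. The algorithm does not need to know $v_h$.

> **Algorithm 2: Multiscale Residual Test**
>
> **Input:** $0<b\le\tau\le R/2$, $\ 0<\omega\le1/(2R)$, $\ 0<\zeta\le1/2$.
>
> Set $J=\lceil\log_2(R/\tau)\rceil$ and $\ell=\log(2J|\mathcal H|/\zeta)$. For $j=1,\dots,J$:
> 1. Set $\tau_j=2^{j-1}\tau$, $\ n_j=\lceil J\ell\tau_j/b\rceil$ and $k_j=\lceil2\log(2R/b)/(\omega\tau_j)\rceil$.
> 2. Draw $n_j$ points from $\nu$, and $k_j$ observations at each point.
> 3. Let $\hat p_j(h)$ be the fraction of these points $z$ at which
> $$\prod_{i=1}^{k_j}\big(1+\omega X_h(z,y_i)\big)\ge e^{\omega k_j\tau_j}.\tag{3}$$
>
> **Return:** $\mathrm{pen}(h)=\sum_j\tau_j\hat p_j(h)$.

The product $n_jk_j$ is essentially the same at every scale. Using the largest $n_j$ together with the largest $k_j$ would lose the $\varepsilon^{-2}$ rate.

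**Lemma 1 (Residual test).** Algorithm 2 uses at most $8J^2\ell\log(2R/b)/(\omega b)$ observations. With probability at least $1-\zeta$, every $h\in\mathcal H$ satisfies
$$\mathbb E_\nu(D_h-2\tau)_+\le8\,\mathrm{pen}(h)+8b,\qquad\mathrm{pen}(h)\le8\,\mathbb E_\nu(\Gamma_h)_++3b.\tag{4}$$

## 6 Robust Actor

The test can miss a residual that is small compared with its noise. We next show that such residuals cost the actor little. For the family (2), $\Gamma_{\pi,V}=\mathcal T^\pi V-V$. By Jensen's inequality and Proposition 1, we may take
$$v_{\pi,V}(s)=\mathbb E_{a\sim\pi(\cdot|s),\,s'\sim\kappa_V(s,a)}\big(r(s,a)+\gamma V(s')-V(s)\big)^2.\tag{5}$$

**Lemma 2 (Variance-aware performance bound).** For every policy $\pi$, every $V\in[0,H]^{\mathcal S}$ and $0<\omega\le1/(8H)$,
$$V^\pi(\rho)-V(\rho)\le2H\,\mathbb E_{d^{\pi,\kappa_V}_\rho}(D_{\pi,V})_++4\omega H^2.$$

Hence the critic cannot substantially undervalue $\pi^*$. Realizability prevents it from overvaluing any policy, and these two facts give Theorem 1.

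For a polynomial-time method we return to the natural actor. Let $\|\phi(s,a)\|\le1$, $(\Phi u)(s,a)=\phi(s,a)^\top u$ and $\pi_\theta(a|s)\propto\exp(\phi(s,a)^\top\theta)$, with $u,\theta\in\mathbb R^d$. Write $\mathsf P^{\pi,\kappa}$ for the transition matrix on state-action pairs.

**Assumption 2.** For each log-linear $\pi$ we can sample a distribution $\nu_\pi$ on $\mathcal S\times\mathcal A$ such that $\mathbb E_{\nu_\pi}\phi\phi^\top\succeq\mu_0I$, with $\mu_0>0$, and
$$(1-\gamma)\sum_{t\ge0}\gamma^t\nu_\pi(\mathsf P^{\pi,\kappa})^t\le C\nu_\pi\quad\text{for all }\kappa\in\mathcal P.\tag{6}$$

To compare with [3], let $\nu_\pi=\nu^\pi\circ\pi$, where $\nu^\pi$ is the nominal stationary distribution. Under geometric mixing it can be sampled to any accuracy by a burn-in. The radius condition of [3] gives $\gamma\kappa\le\beta p^\circ$ for some $\beta<1$. The $t$-th term of the sum in (6) is then at most $\beta^t\nu_\pi$, so $C=(1-\gamma)/(1-\beta)$ works. The converse fails: if $p^\circ_{s,a}\le K\nu^\pi$ for all $(s,a)$, then $C=mK$ works at every radius.

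Fix $B\ge H$ and $b\in(0,1]$. The *coarse setting* of Algorithm 2 is $R=3B$, $\tau=b$, $\omega=b/(8R^2)$. For $z=(s,a)$ and $\|u\|\le B$, define
$$X_u(z,y)=\phi(z)^\top u-r(z)-\gamma g(\langle\pi,\Phi u\rangle;y),\qquad\mathrm{pen}^+(u)=\sum_{j=1}^J\frac1{n_j}\sum_{i=1}^{n_j}\big(2\bar X_{ji}(u)-\tau_j\big)_+,\tag{7}$$
where $\bar X_{ji}(u)$ is the average of $X_u$ at the $i$-th point of scale $j$. Since $g$ is concave in its first argument, $\mathrm{pen}^+$ is convex.

> **Algorithm 3: RNAC with a Convex Critic**
>
> **Initialize:** $\theta^0=0$. For $t=0,\dots,T-1$, with $\pi=\pi_{\theta^t}$:
> 1. Collect data from $\nu_\pi$ as in Algorithm 2, in the coarse setting, with $\zeta=b/(2B)$ and $|\mathcal H|$ replaced by $(1+2BJ/b)^d$. Average $\phi$ over $\lceil B^2/b^2\rceil$ further draws from $\nu_\pi$ to get $\bar\phi$.
> 2. **Robust critic:** let $u^t$ minimize $16CH\,\mathrm{pen}^+(u)-\bar\phi^\top u$ over $\|u\|\le B$, to accuracy $b$.
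> 3. **Robust natural actor:** set $\theta^{t+1}=\theta^t+\eta^tu^t$, where $\eta^t=(\log|\mathcal A|+2\|\theta^t\|)/b$.

## 7 Conclusion and Future Works

For DS uncertainty sets, learning with function approximation needs no restriction on the radius. Realizability and coverage of the optimal policy give the minimax sample complexity, and additional coverage gives a polynomial-time natural actor-critic.

We do not know whether polynomial time is possible under Assumption 1 alone, or whether an efficient method can attain the $H^3$ rate. Closing the gap between $m$ and $m_{\rm eff}$ for large $m$ is also open.

## A Robust Critic Analysis

### A.1 The Estimator and the Residual Test

**Proof of Proposition 1.** For any map $\alpha$, $\mathbb EV(s_I')=\mathbb E\sum_i\alpha_i(y)V(s_i')$. Minimizing separately for each $y$ gives the identity. For the minimizing map, $s_I'\sim\kappa_V(s,a)$ and $g(V;y)=\mathbb E[V(s_I')\mid y]$. Conditional Jensen gives the inequality. ∎

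**Proof of Lemma 1.** The quantities rounded up in $n_j$ and $k_j$ are at least $1$. Hence $n_jk_j\le8J\ell\log(2R/b)/(\omega b)$, which gives the count. Note also that $R/2\le\tau_J<R$ and $\sum_j\tau_j<2R$.

Fix $h$ and drop it from the notation. Fix $j$ and $z$, and let $Z$ be the product in (3).

Suppose $\Gamma(z)\le\tau_j/2$. Then $\mathbb E[Z\mid z]=(1+\omega\Gamma(z))^{k_j}\le e^{\omega k_j\tau_j/2}$. By Markov's inequality, (3) holds with probability at most $e^{-\omega k_j\tau_j/2}\le b/(2R)$.

Suppose $D(z)\ge2\tau_j$. For $x\ge-1/2$,
$$\frac1{1+x}=1-x+\frac{x^2}{1+x}\le1-x+2x^2.$$
So $\mathbb E[Z^{-1}\mid z]\le(1-\omega D(z))^{k_j}\le e^{-2\omega k_j\tau_j}$. By Markov's inequality, (3) fails with probability at most $e^{-\omega k_j\tau_j}\le1/2$.

Therefore $p_j=\mathbb E\hat p_j$ satisfies
$$\tfrac12\nu(D\ge2\tau_j)\le p_j\le\nu(\Gamma>\tau_j/2)+\frac b{2R}.\tag{8}$$

For every $x\le R$,
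$$(x-2\tau)_+\le2\sum_j\tau_j\mathbf 1\{x\ge2\tau_j\},\qquad\sum_j\tau_j\mathbf 1\{x>\tau_j/2\}\le4x_+.\tag{9}$$
For the first inequality, suppose $x\ge2\tau$ and take the largest $j$ with $x\ge2\tau_j$. Then $x\le4\tau_j$, and the right side equals $4\tau_j-2\tau$. The second sum is geometric with ratio $2$, and its terms are smaller than $2x$.

Combining (8) and (9) gives
$$\mathbb E_\nu(D-2\tau)_+\le4\sum_j\tau_jp_j,\qquad\sum_j\tau_jp_j\le4\,\mathbb E_\nu\Gamma_++b.$$
By Lemma 6 and a union bound, with probability at least $1-\zeta$ we have $\hat p_j\le2p_j+\ell/n_j$ and $p_j\le2\hat p_j+2\ell/n_j$ for all $h$ and $j$. Since $\sum_j\tau_j\ell/n_j\le b$, both parts of (4) follow. ∎

In the coarse setting we take $v_h=R^2$, so $D_h=\Gamma_h-b/4$. The test then uses $\tilde O(B^2\ell/b^2)$ observations, and (4) implies
$$\mathbb E_\nu(\Gamma_h)_+\le8\,\mathrm{pen}(h)+11b.\tag{10}$$

### A.2 The Convex Critic

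**Setting:** Assumption 2 holds. For each log-linear $\pi$ there is $u^\pi$ with $\|u^\pi\|\le B$ such that, for all log-linear $\pi'$,
$$\mathbb E_{\nu_\pi}|\Phi u^\pi-Q^\pi|\le\epsilon',\qquad\mathbb E_{d^{\pi',\kappa_{\pi'}}_\rho}\max_a|\Phi u^\pi-Q^\pi|\le\epsilon'.\tag{11}$$
Fix an iteration of Algorithm 3, condition on the past, and write $\nu=\nu_\pi$.

**Lemma 3.** For the family (7):

(a) With probability at least $1-\zeta$, $\mathbb E_\nu(\Gamma_u)_+\le8\,\mathrm{pen}^+(u)+45b$ for all $\|u\|\le B$.

(b) For each fixed $\|u\|\le B$, $\mathbb E\,\mathrm{pen}^+(u)\le J\big(2\,\mathbb E_\nu(\Gamma_u)_++b\big)$.

**Proof.** (a) Since $1+x\le e^x$, event (3) implies $\bar X_{ji}\ge\tau_j$. Hence $\mathrm{pen}\le\mathrm{pen}^+$. Apply (10) on a $(b/J)$-net of the ball with at most $(1+2BJ/b)^d$ points. The map $u\mapsto X_u$ is $2$-Lipschitz and $\mathrm{pen}^+$ is $4J$-Lipschitz. Passing from the net to the ball therefore adds at most $2b+32b$.

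(b) We have $(2\bar X_{ji}-\tau_j)_+\le2(\Gamma_u)_++(2(\bar X_{ji}-\Gamma_u)-\tau_j)_+$. The last term is at most $4R$. By Hoeffding's inequality it is positive with probability at most $\exp(-k_j\tau_j^2/(8R^2))\le(b/(2R))^2$. Its mean is thus at most $b$. Sum over $j$. ∎

**Lemma 4 (Accuracy of the convex critic).** $\mathbb E\|u^t-u^\pi\|=O\big(JCH(CH\epsilon'+b)/\mu_0\big)$.

**Proof.** Let $x=\Phi u^t-Q^\pi$. By (1) at $V=V^\pi$,
$$x=\Gamma_{u^t}+\gamma\big[\sigma(\langle\pi,\Phi u^t\rangle)-\sigma(V^\pi)\big]\le\Gamma_{u^t}+\gamma\mathsf P^{\pi,\kappa_\pi}x.$$
Take positive parts, iterate, and use (6). This gives $\mathbb E_\nu x_+\le CH\,\mathbb E_\nu(\Gamma_{u^t})_+$.

Since $|x|=2x_+-x$, on the event of Lemma 3(a) we get
$$\begin{aligned}\mathbb E_\nu|x|&\le16CH\,\mathrm{pen}^+(u^t)-\mathbb E_\nu\Phi u^t+\mathbb E_\nu Q^\pi+90CHb\\&\le16CH\,\mathrm{pen}^+(u^\pi)+\epsilon'+2B\|\bar\phi-\mathbb E_\nu\phi\|+b+90CHb.\end{aligned}\tag{12}$$
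The second line compares the critic's objective at $u^t$ and at $u^\pi$.

Put $e=\Phi u^\pi-Q^\pi$. By (1) at $V=\langle\pi,\Phi u^\pi\rangle$, we have $\Gamma_{u^\pi}\le|e|+\gamma\mathsf P^{\pi,\kappa_V}|e|$. So (6) and (11) give $\mathbb E_\nu(\Gamma_{u^\pi})_+\le CH\epsilon'$.

Now take expectations in (12), using Lemma 3(b) and $\mathbb E\|\bar\phi-\mathbb E_\nu\phi\|\le b/B$. The failure event contributes at most $\zeta(B+H)\le b$. Thus $\mathbb E\,\mathbb E_\nu|x|=O(JCH(CH\epsilon'+b))$.

Finally, $(\phi^\top u)^2\le\|u\|\,|\phi^\top u|$ gives
$$\mu_0\|u\|\le\mathbb E_\nu|\Phi u|\quad\text{whenever }\mathbb E_\nu\phi\phi^\top\succeq\mu_0I.\tag{13}$$
Apply this to $u=u^t-u^\pi$, for which $\mathbb E_\nu|\Phi u|\le\mathbb E_\nu|x|+\epsilon'$. ∎

## B Robust Actor Analysis

**Proof of Lemma 2.** Write $P=P^{\pi,\kappa_V}$, $\bar d=d^{\pi,\kappa_V}_\rho$ and $W=H-V$. Drop the subscripts on $\Gamma$, $v$ and $D$.

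For a transition $(s,a,s')$ put $U=1-r(s,a)+\gamma W(s')$. Since $H-1=\gamma H$,
$$r(s,a)+\gamma V(s')-V(s)=W(s)-U.$$
Also $0\le U\le(1-\gamma)H+\gamma W(s')$, so convexity gives $U^2\le H+\gamma W(s')^2$.

Use the identity $(W(s)-U)^2=U^2-W(s)^2+2W(s)(W(s)-U)$ and average over $a$ and $s'$. Since $0\le W\le H$,
$$v\le H+\gamma P(W^2)-W^2+2H\Gamma_+.$$
The flow equation $\bar d=(1-\gamma)\rho+\gamma\bar dP$ gives $\mathbb E_{\bar d}[\gamma P(W^2)-W^2]\le0$. Hence $\mathbb E_{\bar d}v\le H+2H\,\mathbb E_{\bar d}\Gamma_+$.

Since $\Gamma_+\le D_++2\omega v$, it follows that
$$\mathbb E_{\bar d}\Gamma_+\le\mathbb E_{\bar d}D_++2\omega H+4\omega H\,\mathbb E_{\bar d}\Gamma_+.$$
As $4\omega H\le1/2$, we get $\mathbb E_{\bar d}\Gamma_+\le2\,\mathbb E_{\bar d}D_++4\omega H$. Lemma 5 gives $V^\pi(\rho)-V(\rho)\le H\,\mathbb E_{\bar d}\Gamma_+$, which finishes the proof. ∎

## C Robust Actor-Critic Analysis

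### C.1 General Function Approximation

**Theorem 5 (Formal statement of Theorem 1).** Let $\mathcal P$ be any DS set and let Assumption 1 hold. For $\varepsilon\in(0,H]$ and $\zeta\in(0,1/2)$, PRAC satisfies, with probability at least $1-2\zeta$,
$$V^*(\rho)-V^{\hat\pi}(\rho)\le\varepsilon+MH^2(129\,\epsilon_V+4\,\epsilon_\Pi).$$
With $L=\log(148MH^2/\varepsilon)$, its number of samples is
$$O\left(\frac{m|\mathcal A|MH^3}{\varepsilon^2}\,L^3\log\frac{NL}\zeta\right).$$

**Proof.** The parameters meet the requirements of Lemmas 1 and 2. An observation costs $m|\mathcal A|$ samples, $J=O(L)$, and $1/(\omega b)=MH^3/\varepsilon_0^2$. This gives the sample bound.

By Lemma 1 and Hoeffding's inequality, with probability at least $1-2\zeta$, both (4) and $|\bar V-V(\rho)|\le\varepsilon_0$ hold for all $N$ pairs. We work on this event.

*No policy is overvalued.* Let $\pi\in\Pi$, let $V\in\mathcal G_\pi$ attain the minimum in $\epsilon_V$, and put $e=|V-V^\pi|$. By (1) at $V^\pi$,
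$$\Gamma_{\pi,V}=(\mathcal T^\pi V-\mathcal T^\pi V^\pi)+(V^\pi-V)\le\gamma P^{\pi,\kappa_\pi}e+e.$$
Since $\rho+\gamma\rho P^{\pi,\kappa_\pi}\le Hd^{\pi,\kappa_\pi}_\rho$, both $\mathbb E_\rho(\Gamma_{\pi,V})_+$ and $\mathbb E_\rho e$ are at most $H\epsilon_V$. The second part of (4) gives
$$\hat J(\pi)\le V^\pi(\rho)+\varepsilon_0+H\epsilon_V+16MH(8H\epsilon_V+3b)\le V^\pi(\rho)+49\varepsilon_0+129MH^2\epsilon_V.\tag{14}$$

*The policy closest to $\pi^*$ is not undervalued.* Let $\tilde\pi$ attain $\epsilon_\Pi$, put $t(s)=\mathrm{TV}(\tilde\pi(\cdot|s),\pi^*(\cdot|s))$, and take any $V\in\mathcal G_{\tilde\pi}$.

By (5), $D_{\pi,V}(s)$ is linear in $\pi(\cdot|s)$. Its values at the different actions lie in an interval of length $H+2\omega H^2\le2H$. Therefore
$$(D_{\pi^*,V})_+\le2\tau+(D_{\tilde\pi,V}-2\tau)_++2Ht.$$
Integrate against $d^{\pi^*,\kappa_V}_\rho$. Apply Assumption 1 to the last two terms, and then the first part of (4):
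$$\mathbb E_{d^{\pi^*,\kappa_V}_\rho}(D_{\pi^*,V})_+\le2\tau+8M\,\mathrm{pen}(\tilde\pi,V)+8Mb+2MH\epsilon_\Pi.$$
Since $Mb=\tau=\varepsilon_0/H$ and $\omega H^2=\varepsilon_0$, Lemma 2 yields
$$V^*(\rho)\le\bar V+16MH\,\mathrm{pen}(\tilde\pi,V)+25\varepsilon_0+4MH^2\epsilon_\Pi.$$
Minimizing over $V$ gives $V^*(\rho)\le\hat J(\tilde\pi)+25\varepsilon_0+4MH^2\epsilon_\Pi$.

Finally $\hat J(\tilde\pi)\le\hat J(\hat\pi)$. Applying (14) to $\hat\pi$ proves the claim, because $74\varepsilon_0=\varepsilon$. ∎

The proof never uses optimality of $\pi^*$. PRAC therefore competes with every policy in $\Pi$ that obeys the mismatch bound.

**IPM sets.** Let $\mathcal P$ be an IPM ball of probability vectors for which the identity $\sigma_{s,a}(\Psi w)=(p^\circ_{s,a})^\top\Psi w-\delta\|w_{2:d}\|$ of [3, Proposition 1] holds. Let all critics have the form $\Psi w\in[0,H]^{\mathcal S}$, and use $g(\Psi w;s')=(\Psi w)(s')-\delta\|w_{2:d}\|$.

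The identity forces $\delta\|w_{2:d}\|\le H$, so we may take $R=2H$, $v=4H^2$ and $\omega=\varepsilon_0/H^3$. In place of Lemma 2, Lemma 5 gives
$$V^*(\rho)-V(\rho)\le H\,\mathbb E_{d^{\pi^*,\kappa_V}_\rho}(D_{\pi^*,V})_++8\varepsilon_0.$$
The rest of the proof goes through with no larger constants. The same error bound thus holds with $\tilde O(|\mathcal A|MH^4\log N/\varepsilon^2)$ samples, and no condition links $\delta$ to $\gamma$.

### C.2 Linear Function Approximation

**Corollary 1.** Let $\mathcal P$ be a DS set and let Assumption 1 hold. Suppose that for each $\pi=\pi_\theta$ with $\|\theta\|\le B$, some $\|u\|\le B$ satisfies
$$\|\Phi u-Q^\pi\|_{L^2(d^{\pi,\kappa_\pi}_\rho\times\mathrm{Unif})}\le\epsilon_Q.$$
Compute $\epsilon_\Pi$ over these policies. Then $\tilde O(m|\mathcal A|MH^3d\log(2+B)/\varepsilon^2)$ samples give, with probability at least $1-2\zeta$,
$$V^*(\rho)-V^{\hat\pi}(\rho)\le2\varepsilon+MH^2\big(129\sqrt{|\mathcal A|}\,\epsilon_Q+4\,\epsilon_\Pi\big).$$

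**Proof.** Let $\iota=\varepsilon/(133MH^2)$. Restrict $\theta$ and $u$ to an $\iota$-net of the ball. Let $\mathcal G_\pi$ consist of the functions $\langle\pi,\Phi u\rangle$ clipped to $[0,H]$. Then $\log N\le2d\log(1+2B/\iota)$.

Clipping cannot increase the distance to $V^\pi=\langle\pi,Q^\pi\rangle$, so Cauchy–Schwarz gives $\epsilon_V\le\sqrt{|\mathcal A|}\,\epsilon_Q+\iota$. Softmax is $1$-Lipschitz from $\ell_\infty$ to $\ell_1$, so the net increases $\epsilon_\Pi$ by at most $\iota$. Apply Theorem 5. ∎

Only $\log B$ enters the bound, so nearly deterministic policies are inexpensive. We now remove $\epsilon_\Pi$ entirely.

**Setting:** Under $\pi^*$ the nominal chain converges to a stationary distribution $\nu^*$, and $\mathbb E_{\nu^*\circ\pi^*}\phi\phi^\top\succeq\mu_0I$ with $\mu_0>0$. In [3], mixing is assumed for all policies, and invertibility of this matrix is needed to define the projections. Choose $t_0$ so that $\mathrm{TV}(\rho(P^{\pi^*,p^\circ})^t,\nu^*)\le\mu_0/2$ for all $t\ge t_0$, and put
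$$\Lambda=\frac{2M}{\mu_0\gamma^{t_0}}.$$
The factor $\gamma^{-t_0}$ is bounded when $\gamma\ge1/2$ and $t_0=O(H)$.

Fix $u^*$ with $\|u^*\|\le B$, and let $\bar e(s)=\max_a|\Phi u^*-Q^*|(s,a)$. Let $\epsilon_*$ be such that
$$\mathbb E_{d^{\pi,\kappa_\pi}_\rho}\bar e\le\epsilon_*\ \text{ for all }\pi,\qquad\gamma\,\mathbb E_\rho P^{\mathrm{Unif},\kappa_{\pi^*}}\bar e\le H\epsilon_*.\tag{15}$$

This error is controlled by the error $\epsilon_{Q,bias}$ of [3]. Take $\Phi u^*$ to be the projection of $Q^*$ used there, so that $\|u^*\|\le H/\sqrt{\mu_0}$. Then $\epsilon_{Q,bias}$ bounds the $L^2(d^{\pi,\kappa_\pi}_\rho\times\mathrm{Unif})$ error of $\Phi u^*$ for every $\pi$. Let $\varpi$ be the ratio of the largest to the smallest weight occurring in $\mathcal W$. Then $\kappa_{\pi^*}\le\varpi\kappa_{\mathrm{Unif}}$, so (15) holds with $\epsilon_*=\varpi\sqrt{|\mathcal A|}\,\epsilon_{Q,bias}$. For $m=2$ and $\delta<1/2$, $\varpi=\frac{1+2\delta}{1-2\delta}$. The theorem itself needs only (15).

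**Theorem 6 (Formal statement of Theorem 3).** In this setting, let $\mathcal P$ be any DS set, let Assumption 1 hold, and let $B\ge H$ and $b\in(0,1]$. With $\tilde O(mdB^2/b^2)$ samples one can find $\hat u$ whose greedy policy $\hat\pi$ satisfies, with probability at least $1-2\zeta$,
$$V^*(\rho)-V^{\hat\pi}(\rho)=O\big(\Lambda M|\mathcal A|H^2(b+H\epsilon_*)\big).$$

**Proof.** Let $V_u=\max_a\Phi u$, and let $\mathcal H$ be a $b$-net of the ball of radius $B$ with at most $(1+2B/b)^d$ points. Run Algorithm 2 in the coarse setting with $\nu=\rho\times\mathrm{Unif}$ and
$$X_u(z,y)=r(z)+\gamma g(V_u;y)-\phi(z)^\top u.$$
Let $\bar V_u$ be the average of $V_u$ over $\lceil2B^2\ell/b^2\rceil$ draws from $\rho$. Choose $\hat u\in\mathcal H$ to minimize
$$\mathcal L(u)=\bar V_u+16MH|\mathcal A|\,\mathrm{pen}(u).$$
With probability at least $1-2\zeta$, the bounds (4), (10) and $|\bar V_u-V_u(\rho)|\le b$ hold throughout $\mathcal H$.

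Let $u^\circ\in\mathcal H$ be within $b$ of $u^*$. By (1) at $V^*$,
$$\Gamma_{u^\circ}(s,a)\le\bar e(s)+\gamma\,\mathbb E_{s'\sim\kappa_{\pi^*}(s,a)}\bar e(s')+2b.$$
By (15), $\mathbb E_\rho\bar e\le H\epsilon_*$ and $\mathbb E_\nu(\Gamma_{u^\circ})_+\le2H\epsilon_*+2b$. So (4) gives
$$\mathcal L(\hat u)\le\mathcal L(u^\circ)\le V^*(\rho)+O\big(MH|\mathcal A|(b+H\epsilon_*)\big).\tag{16}$$

Put $x=Q^*-\Phi\hat u$, $\bar x=\langle\pi^*,x_+\rangle$ and $\kappa=\kappa_{V_{\hat u}}$. We have $x=\Gamma_{\hat u}+\gamma[\sigma(V^*)-\sigma(V_{\hat u})]$ and $V^*-V_{\hat u}\le\bar x$. Hence (1) gives
$$\bar x\le\langle\pi^*,(\Gamma_{\hat u})_+\rangle+\gamma P^{\pi^*,\kappa}\bar x.$$
Iterating and using Assumption 1, $\mathbb E_\rho\bar x\le MH|\mathcal A|\,\mathbb E_\nu(\Gamma_{\hat u})_+$.

Also $-\mathbb E_{\rho\circ\pi^*}x\le V_{\hat u}(\rho)-V^*(\rho)$. Using $|x|=2x_+-x$, (10) and (16),
$$\mathbb E_{\rho\circ\pi^*}|x|\le\mathcal L(\hat u)-V^*(\rho)+b+22MH|\mathcal A|b=O\big(MH|\mathcal A|(b+H\epsilon_*)\big).$$

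We turn this into a bound on the parameter. By (13) and the choice of $t_0$, the mean of $|\Phi u|$ at each time $t\ge t_0$ under $(\pi^*,p^\circ)$ is at least $\mu_0\|u\|/2$. Since $d^{\pi^*,p^\circ}_\rho\le M\rho$, every $u$ satisfies $\|u\|\le\Lambda\,\mathbb E_{\rho\circ\pi^*}|\Phi u|$. Therefore
$$\|\hat u-u^*\|\le\Lambda\big(\mathbb E_{\rho\circ\pi^*}|x|+H\epsilon_*\big).$$

Greediness gives $V^*-\langle\hat\pi,Q^*\rangle\le2(\|\hat u-u^*\|+\bar e)$. Lemma 5 with $V=V^*$ then bounds the optimality gap by $2H(\|\hat u-u^*\|+\epsilon_*)$. ∎

### C.3 Natural Actor-Critic in Polynomial Time

**Theorem 7 (Formal statement of Theorem 4).** For any DS set, under Assumptions 1 and 2 and condition (11), Algorithm 3 satisfies
$$V^*(\rho)-\mathbb EV^{\pi_{\theta^T}}(\rho)\le\Big(1-\frac1{MH}\Big)^TH+O\Big(\frac{JMCH^3}{\mu_0}(b+CH\epsilon')\Big),$$
where $J=\lceil\log_2(3B/b)\rceil$. It uses $\tilde O(TmdB^2/b^2)$ samples, counting a draw from $\nu_\pi$ as one sample. If linear optimization over $\mathcal W$ takes polynomial time, the running time is polynomial in the sample size, $|\mathcal A|$ and $C$.

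Taking $T=\lceil MH\log(H/\varepsilon)\rceil$ and $b=\tilde\Theta(\mu_0\varepsilon/(MCH^3))$ gives the $\tilde O(1/\varepsilon^2)$ rate.

**Proof.** Write $\pi^t,V^t,Q^t$ for the policy and its robust values at step $t$. Put
$$G_t=\max_aQ^t-V^t\ge0,\qquad e_t=\max_a|\Phi u^t-Q^t|.$$
Every vector $w\in\mathbb R^{\mathcal A}$ satisfies $\langle\mathrm{softmax}(w),w\rangle\ge\max_aw_a-\log|\mathcal A|$. Apply this to $w=(\Phi\theta^t+\eta^t\Phi u^t)(s,\cdot)$. The choice of $\eta^t$ gives $\langle\pi^{t+1},\Phi u^t\rangle\ge\max_a\Phi u^t-b$, and so
$$\mathcal T^{\pi^{t+1}}V^t-V^t\ge G_t-2e_t-b.$$

Let $\bar d=d^{\pi^{t+1},\kappa_{\pi^{t+1}}}_\rho\ge\rho/H$. The two halves of Lemma 5, with Assumption 1, give
$$V^{t+1}(\rho)-V^t(\rho)\ge\mathbb E_\rho G_t-H(2\,\mathbb E_{\bar d}e_t+b),\qquad V^*(\rho)-V^t(\rho)\le MH\,\mathbb E_\rho G_t.$$
By (11), $\mathbb E_{\bar d}e_t\le\|u^t-u^{\pi^t}\|+\epsilon'$ for every realization of the data. Hence
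$$V^*(\rho)-V^{t+1}(\rho)\le\Big(1-\frac1{MH}\Big)\big(V^*(\rho)-V^t(\rho)\big)+H\big(2\|u^t-u^{\pi^t}\|+2\epsilon'+b\big).$$
Take expectations, apply Lemma 4, and unroll the recursion.

The sample count follows from Lemma 1. Each critic step minimizes an explicit convex $O(JCH)$-Lipschitz function on a ball to accuracy $b$. Projected subgradient descent does this in $O((JCHB/b)^2)$ steps. ∎

## D Lower Bound Analysis

**Theorem 8 (Formal statement of Theorem 2).** There is an absolute constant $c_0>0$ with the following property. Let $H\ge2$, $|\mathcal A|\ge2$, $m\le m_{\rm eff}H$ and $0<\varepsilon\le H/1152$. Let $n\ge1$, and let $K=|\mathcal A|^k$ for an integer $0\le k\le H$.

Then there are a family of RMDPs and classes $\Pi,(\mathcal G_\pi)$ with $\log N\le2n\log(K|\mathcal A|)$, such that every member has $\epsilon_V=\epsilon_\Pi=0$ and satisfies Assumption 1 with $M=6K$. Any algorithm making at most
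$$c_0\,\frac{m_{\rm eff}\,nK|\mathcal A|H^3}{\varepsilon^2}$$
generative-model queries has expected optimality gap at least $\varepsilon$ on some member.

For $k=0$, the robust Q-functions are linear in $d=n|\mathcal A|$ one-hot features. So for fixed $m$ and $|\mathcal A|$, the dependence $dH^3/\varepsilon^2$ in Corollary 1 is also optimal.

**Proof.** *The instances.* Take $n$ complete $|\mathcal A|$-ary trees of depth $k$, and an absorbing sink with reward $0$. At an internal node the reward is $0$ and the action selects the child. At a leaf the reward is $1$, and each action either stays at the leaf or falls to the sink.

Call a leaf-action pair an *arm*. Set
$$x=\frac{576\varepsilon}H\le\frac12,\qquad q_0=\frac1{2m_{\rm eff}H},\qquad q_1=(1-x)q_0.$$
An instance $c=(c_1,\dots,c_n)$ specifies one good arm in each tree. Good arms fall with nominal probability $q_1$, and all other arms with probability $q_0$.

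The distribution $\rho$ spreads mass $1/2$ evenly over the roots, spreads mass $1/4$ evenly over all tree nodes, and puts $1/4$ on the sink. A tree has at most $2K$ nodes, so each node has mass at least $1/(8nK)$. A tree has total mass $3/(4n)$ and receives no inflow. Thus $M=6K$ is valid for every policy.

Let $\Pi$ contain one optimal policy for each instance. Let $\mathcal G_\pi$ contain the robust value of $\pi$ in each instance. Then $N\le(K|\mathcal A|)^{2n}$, and both approximation errors vanish.

*Robust values.* For $E\subseteq[m]$ let $F(E)=\max_{\alpha\in\mathcal W}\sum_{i\in E}\alpha_i$. Let $E_q$ contain each index independently with probability $q$. An arm with nominal fall probability $q$ has worst-case fall probability $f(q)=\mathbb EF(E_q)\le m_{\rm eff}q$.

Since $F$ is monotone, for $q\le q_0\le1/(2m)$ we have
$$f'(q)=\sum_i\mathbb E\big[F(E_q\cup\{i\})-F(E_q\setminus\{i\})\big]\ge(1-q)^{m-1}m_{\rm eff}\ge m_{\rm eff}/2.$$

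If the good arm is played with probability $p$ at a leaf, the robust value of that leaf is
$$U(p)=\big(1-\gamma+\gamma[(1-p)f(q_0)+pf(q_1)]\big)^{-1}.$$
This function is convex and at least $2H/3$. Therefore
$$U(1)-U(0)=\gamma\big(f(q_0)-f(q_1)\big)U(0)U(1)\ge xH/18.$$

For a policy $\pi$ and an arm $j$ of tree $i$, let $w_i(j)$ be the probability, starting from the root, that $j$ is the first arm played. Then $\sum_jw_i(j)=1$. By convexity, the gap at root $i$ is at least $\gamma^k(U(1)-U(0))(1-w_i(c_i))$. Since $\gamma^k\ge1/4$,
$$V^*(\rho)-V^\pi(\rho)\ge\frac{xH}{144}\cdot\frac1n\sum_i\big(1-w_i(c_i)\big).\tag{17}$$

*Information bound.* Suppose the algorithm makes at most $S$ queries, and let $w_i$ refer to its output. Let $S_i$ count its queries in tree $i$, and put $S'=8S/n$. At most $n/8$ trees have $S_i>S'$.

Fix $i$ and the good arms of the other trees. Let $\mathbb P_j$ be the law of the run when $c_i=j$, and $\mathbb P_0$ its law when tree $i$ has no good arm. Stop the run just before $S_i$ would exceed $S'$. The variable $Y_j=w_i(j)\mathbf 1\{S_i\le S'\}\in[0,1]$ is a function of the stopped run.

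The Bernoulli divergence satisfies
$$\mathrm{kl}(q_0,q_1)\le\frac{(q_0-q_1)^2}{q_1(1-q_1)}\le4q_0x^2.$$
By the chain rule, the stopped laws obey $\sum_j\mathrm{KL}(\mathbb P_0,\mathbb P_j)\le4q_0x^2S'$. Pinsker's and Jensen's inequalities, together with $\sum_jY_j\le1$, give
$$\frac1{K|\mathcal A|}\sum_j\mathbb E_jY_j\le\frac1{K|\mathcal A|}+\sqrt{\frac{2q_0x^2S'}{K|\mathcal A|}}\le\frac12+\frac18,$$
provided that $S\le nK|\mathcal A|/(1024q_0x^2)$. This is the stated budget with $c_0=1/(512\cdot576^2)$.

For a uniformly random instance, it follows that $\mathbb E\frac1n\sum_iw_i(c_i)\le\frac58+\frac18=\frac34$. By (17), the expected gap is at least $xH/576=\varepsilon$. ∎

## E Supporting Lemmas

The first lemma is the robust performance difference inequality of [3, 10], stated for an arbitrary function $V$.

**Lemma 5.** For every policy $\pi$ and every $V\in\mathbb R^{\mathcal S}$,
$$H\,\mathbb E_{d^{\pi,\kappa_\pi}_\rho}[\mathcal T^\pi V-V]\le V^\pi(\rho)-V(\rho)\le H\,\mathbb E_{d^{\pi,\kappa_V}_\rho}[\mathcal T^\pi V-V].$$

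**Proof.** For any $\kappa\in\mathcal P$, telescoping gives
$$V^\pi_\kappa(\rho)-V(\rho)=H\,\mathbb E_{d^{\pi,\kappa}_\rho}\big[\langle\pi,r\rangle+\gamma P^{\pi,\kappa}V-V\big].$$
For $\kappa=\kappa_\pi$, we have $V^\pi_\kappa=V^\pi$ and the integrand is at least $\mathcal T^\pi V-V$. For $\kappa=\kappa_V$, we have $V^\pi_\kappa\ge V^\pi$ and the integrand equals $\mathcal T^\pi V-V$. ∎

**Lemma 6.** Let $\hat p$ be the mean of $n$ independent Bernoulli$(p)$ variables. With probability at least $1-2e^{-\ell}$, both $\hat p\le2p+\ell/n$ and $p\le2\hat p+2\ell/n$ hold.

**Proof.** We have $\mathbb Ee^{n\hat p}\le e^{(e-1)np}\le e^{2np}$ and $\mathbb Ee^{-n\hat p}\le e^{-(1-1/e)np}\le e^{-np/2}$. Apply Markov's inequality to each. ∎

## F More Related Works

The uncertainty sets, their unbiased estimators and the mismatch assumption come from Zhou et al. [3], the closest earlier work. Robust policy mirror descent with $\tilde O(1/\varepsilon^2)$ samples was developed for tabular problems in [10]. With general function approximation, Panaganti et al. [7] assume completeness and coverage of all policies. Blanchet et al. [8] need only robust coverage of the optimal policy, but assume a realizable class of transition models. Huang et al. [9] learn a nominal model and use an auxiliary class that approximates Bellman images. These works, like [4, 5], treat other uncertainty sets and forms of data access. In particular, [5, 7, 8] need no resets, so our results do not subsume theirs.

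In non-robust problems, the use of repeated next-state draws to estimate Bellman residuals goes back to Baird [12]. Mhammedi et al. [11] show that resets remove the need for completeness. Their SimGolf algorithm also explores, under coverability, and has rate $\varepsilon^{-4}$. Xie et al. [6] compete with a single covered policy by the max-min principle that we adopt, assuming completeness.

Several of our tools are borrowed. The allocation of samples across scales is Levin's work-investment strategy from property testing [13], and the product in (3) is a betting statistic [14]. The total-variance argument and the self-looping states of the lower bound follow Azar et al. [15]. The averaging over good arms follows [19]. The critics of Theorems 3 and 4 are penalized relatives of approximate linear programming [16], and the convexity of robust policy evaluation is classical [17]. The step size in Algorithm 3 is in the spirit of [18]. What we add is the variance-aware multiscale test and its analysis under the worst-case kernel, which together give the optimal rate at every radius.
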